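# Beyond Numerator and Denominator: A Thinning Proof of Error-Type Guarantees in Selective Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

A classifier that may abstain can be given distribution-free guarantees on each type of error it makes. Jemelen et al. [2026] obtain such guarantees for binary losses and for five conditional metrics: false positive rate, false negative rate, positive predictive value, sensitivity and specificity. They write each conditional error rate as a ratio, bound its numerator and denominator separately, and combine the two confidence statements. We give a shorter proof in which the denominator is never estimated. One coupling of two binomial variables and a one-line variance estimate yield all of these guarantees, at every sample size and confidence level, without Hoeffding's inequality or a union bound. The argument also gives tighter bounds.

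## 1 Introduction

The overall error rate of a selective classifier says little about how often it misses a positive case or raises a false alarm. The main theorem of Jemelen et al. [2026], their Proposition 2, bounds these conditional rates. It builds on their Proposition 1, which bounds the selective risk of any binary loss.

Their proof has three stages. An exact binomial bound for the numerator is derived from a stochastic ordering theorem and the probability integral transform. The denominator is then bounded with Hoeffding's inequality. Finally, the two events are intersected, each having been allowed a failure probability $\delta/2$.

We show that one event is enough. After conditioning on which observations belong to the relevant class, only the number of errors is random, and the failure probability is at most a single binomial tail. A coin-tossing argument bounds that tail.

**Related Work.** The exact binomial bound is due to Clopper and Pearson [1934] and was applied to selective risk by Geifman and El-Yaniv [2017]. Conditioning on the size of a subsample to obtain a binomial count is standard; Rava and Gang [2026] do so for selective type I and type II errors. Taken alone, this step gives a Clopper–Pearson bound computed *within one class*. The bound of Jemelen et al. is computed from *all selected observations* and then rescaled, so one must also compare binomial laws with different numbers of trials.

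Sharp comparisons of this kind go back to Hoeffding [1956] and Anderson and Samuels [1967]. The closest result we know is that of Mattner and Tasto [2014], discussed in Section 3. It relies on Hoeffding's extremal theorem and restricts the confidence level. We need only a comparison up to a factor of two, which is much easier and holds at every level.

Our tools are classical. Randomizing the number of trials at the cost of a factor of two is familiar from Poissonization [Mitzenmacher and Upfal, 2005, Chapter 5], and our variance estimate is a special case of Cantelli's inequality. We prove both steps where they are used.

**Our Contributions.**

1. **A single argument.** The risk bound and the five conditional bounds all follow from one elementary lemma (Supplementary A).
2. **Tighter bounds.** The same proof reduces the denominator correction from $\sqrt{n\log(2/\delta)/2}$ to $\sqrt N/2$, where $N$ of the $n$ observations are selected.
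3. **No correction needed.** Adding the classical fact about the binomial median removes the correction entirely (Supplementary B). The main proof does not use this refinement.

## 2 Problem setting: selective metrics as conditional probabilities

Let $S_n=(x_j,y_j)_{j=1}^n$ be an i.i.d. sample from a distribution $\mathbb P$ on $\mathcal X\times\{0,1\}$. Fix a classifier $f:\mathcal X\to\{0,1\}$, a confidence function $\kappa_f$ and a threshold $\theta$. A prediction is issued when $g_\theta(x)=\mathbb 1(\kappa_f(x)\ge\theta)$ equals 1.

**Nested events.** Consider measurable sets $E\subseteq C\subseteq G\subseteq\mathcal X\times\{0,1\}$ with $\mathbb P(C)>0$. We wish to bound

$$\rho=\mathbb P(E\mid C).$$

Let $K\le M\le N$ be the numbers of sample points in $E$, $C$ and $G$, respectively.

**Selective metrics.** Take $G=\{g_\theta(x)=1\}$, so that $N$ is the size of the selected sample $g_\theta(S_n)$. For a loss $L$ with values in $\{0,1\}$, take $E=G\cap\{L(f(x),y)=1\}$. The losses $L_{\rm FP}$ and $L_{\rm FN}$ are the indicators of $\{f(x)=1,y=0\}$ and $\{f(x)=0,y=1\}$.

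Table 1 gives the choice of $C$ for the selective risk, the false positive and false negative rates (FPR, FNR), the specificity (SP), the sensitivity (SE) and the positive predictive value (PPV). The condition $\mathbb P(C)>0$ says only that the metric is defined.

Table 1: Selective metrics in the form $\rho=\mathbb P(E\mid C)$.

| $\rho$ | Loss | $C$ | $M$ |
|---|---|---|---|
| Risk $R_{\mathbb P,L}(f,g_\theta)$ | any binary $L$ | $G$ | $N$ |
| $\mathrm{FPR}=1-\mathrm{SP}$ | $L_{\rm FP}$ | $G\cap\{y=0\}$ | $N-\sum_j y_jg_\theta(x_j)$ |
| $\mathrm{FNR}=1-\mathrm{SE}$ | $L_{\rm FN}$ | $G\cap\{y=1\}$ | $\sum_j y_jg_\theta(x_j)$ |
| $1-\mathrm{PPV}$ | $L_{\rm FP}$ | $G\cap\{f(x)=1\}$ | $\sum_j f(x_j)g_\theta(x_j)$ |

**The binomial bound.** Let $F(k;N,b)$ be the probability that a binomial variable with law $\mathcal B(N,b)$ is at most $k$. For $0\le k<N$, it decreases strictly from 1 to 0 as $b$ runs over $[0,1]$, since

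$$\partial_bF(k;N,b)=-N\tbinom{N-1}{k}b^k(1-b)^{N-1-k}.\tag{1}$$

For $\alpha\in(0,1)$, let $B_\alpha(k,N)$ be the value of $b$ at which it equals $\alpha$. Set $B_\alpha(N,N)=1$, also when $N=0$. Thus

$$b=B_\alpha(k,N)<1\quad\Longrightarrow\quad F(k;N,b)=\alpha.\tag{2}$$

The quantity $B_\alpha(K,N)$ is written $B^*_\alpha(g_\theta(S_n),L,f)$ by Jemelen et al.

## 3 Control of the selective metrics by thinning

Fix any $\delta\in(0,1)$. Propositions 1 and 2 are numbered to match Jemelen et al. [2026] and are proved in Supplementary A.

**Control of binary losses.** The first statement is their risk bound. Taking $G$ to be the whole space gives the version without abstention, their Proposition A1.

**Proposition 1.** *If $C=G$, then $\rho\le B_\delta(K,N)$ with probability at least $1-\delta$.*

**Control of conditional metrics.** For $t\ge0$, define

$$U(t)=\min\left\{1,\ \frac{N\,B_{\delta/2}(K,N)}{M-t}\right\}\quad\text{if }M>t,\qquad U(t)=1\quad\text{otherwise.}$$

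**Proposition 2.** *With probability at least $1-\delta$,*

$$\rho\ \le\ U\big(\sqrt N/2\big)\ \le\ U\Big(\sqrt{n\log(2/\delta)/2}\Big).$$

The rightmost expression is exactly the bound of Jemelen et al. For example, dividing its numerator and denominator by $N$ in the second row of Table 1 gives

$$\mathrm{FPR}_{\mathbb P}(f,g_\theta)\le\min\left\{1,\ \frac{B^*_{\delta/2}(g_\theta(S_n),L_{\rm FP},f)}{\Big(1-\frac{\sum_j y_jg_\theta(x_j)}{|g_\theta(S_n)|}-\frac{\sqrt{n\log(2/\delta)/2}}{|g_\theta(S_n)|}\Big)_+}\right\},$$

where an empty selection or a zero denominator gives the bound 1. The third row gives their FNR bound. Subtracting from 1 in the last three rows gives their lower bounds on SP, SE and PPV.

**Choice of the threshold.** Guarantees for a data-dependent threshold follow as in their paper. Apply the propositions at level $\delta/J$ to each of $J$ fixed thresholds and each of $v$ metrics. All $vJ$ bounds then hold together with probability at least $1-v\delta$. Their loss–confidence hypothesis and their separate claim of monotonicity in $\theta$ play no part in these guarantees, and we do not address them.

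**Removing the correction.** Proposition 1, applied with $G$ replaced by $C$, gives the within-class bound $B_\delta(K,M)$. This bound is never larger than the ratio bound, even without any correction.

**Proposition 3.** *For every sample, $B_\delta(K,M)\le U(0)$. Consequently, $\rho\le U(0)$ with probability at least $1-\delta$.*

A sharper comparison is known on a restricted range. Theorem 1.2 and Remark 1.8 of Mattner and Tasto [2014] imply $MB_\alpha(K,M)\le NB_\alpha(K,N)$ for $\alpha\le1/4$ and $K\le N-2$. Our proof of Proposition 3, in Supplementary B, does not use their result and covers all parameters.

## 4 Numerical illustration

When no error is observed, the bounds are explicit, because $B_\alpha(0,N)=1-\alpha^{1/N}$. Table 2 evaluates them when 3,000 of 6,000 observations are selected, 300 of the selected observations are positive, and none of these is missed.

Table 2: Upper bounds on FNR for $n=6000$, $N=3000$, $M=300$, $K=0$ and $\delta=0.005$.

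| Bound | Correction $t$ | Value |
|---|---|---|
| Jemelen et al. [2026] | 134.07 | 3.61% |
| $U(\sqrt N/2)$, Proposition 2 | 27.39 | 2.20% |
| $U(0)$, Proposition 3 | 0 | 2.00% |
| Within-class bound $B_\delta(K,M)$ | not applicable | 1.75% |

## 5 Concluding remarks

The conditional guarantees of Jemelen et al. [2026] need no confidence statement about class proportions. In our proof, the level $\delta/2$ pays for changing the number of binomial trials from $M$ to $N$. When $M=N$ there is nothing to pay, and the same coupling gives the risk bound at level $\delta$.

For applications, Proposition 3 shows that the within-class bound can replace the ratio bound in a grid search without losing any certified threshold.

## A Main results with proofs

This section contains the complete proof of the main theorem.

**Lemma A1** (Thinning)**.** *Let $0\le k\le M\le N$ be integers and let $0\le b<\rho\le1$.*

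1. *If $M=N$, then $F(k;M,\rho)\le F(k;N,b)$.*
2. *If $Nb<\rho\,(M-\sqrt N/2)$, then $F(k;M,\rho)<2F(k;N,b)$.*

*Proof of Lemma A1.* Toss a coin that shows heads with probability $\rho$, and let $T_j$ be the number of heads in the first $j$ tosses. Independently, keep each of $N$ items with probability $b/\rho$, and let $Z\sim\mathcal B(N,b/\rho)$ be the number kept. Give one toss to each kept item. Each of the $N$ items then independently produces a head with probability $b$, so $T_Z\sim\mathcal B(N,b)$.

If $Z\le M$ and $T_M\le k$, then $T_Z\le k$. By independence,

$$F(k;N,b)\ \ge\ \mathbb P(Z\le M)\,F(k;M,\rho).\tag{3}$$

When $M=N$, we have $\mathbb P(Z\le M)=1$, which proves part 1.

For part 2, put $d=M-\mathbb EZ=M-Nb/\rho$. By hypothesis $d>\sqrt N/2$, so $\operatorname{Var}Z\le N/4<d^2$. Since $Z>M$ means $Z-\mathbb EZ+d>2d$, Markov's inequality gives

$$\mathbb P(Z>M)\le\frac{\mathbb E\big[(Z-\mathbb EZ+d)^2\big]}{4d^2}=\frac{\operatorname{Var}Z+d^2}{4d^2}<\frac12.$$

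As $F(k;N,b)>0$, part 2 follows from (3). □

*Proof of Propositions 1 and 2.* Condition on which sample points lie in $C$ and which lie in $G$. This fixes $M$ and $N$. The points remain independent, each of the $M$ points in $C$ lies in $E$ with probability $\rho$, and no other point lies in $E$. Hence $K\sim\mathcal B(M,\rho)$. It suffices to bound the conditional failure probability by $\delta$.

Consider either of the claims $\rho\le B_\delta(K,N)$ and $\rho\le U(\sqrt N/2)$. If it holds for every value of $K$ in $\{0,\dots,M\}$, there is nothing to prove. Otherwise, let $k$ be the largest value for which it fails. The failure probability is then at most $F(k;M,\rho)$.

- **Proposition 1.** Here $M=N$, and failure at $k$ means that $b=B_\delta(k,N)<\rho\le1$. By part 1 of Lemma A1 and (2),
$$F(k;M,\rho)\le F(k;N,b)=\delta.$$

- **Proposition 2.** Failure at $k$ means that $b=B_{\delta/2}(k,N)$ satisfies $Nb<\rho\,(M-\sqrt N/2)$. Since $M\le N$, this forces $b<\rho\le1$. By part 2 of Lemma A1 and (2),
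$$F(k;M,\rho)<2F(k;N,b)=\delta.$$

Finally, $U$ is nondecreasing, and $N/4\le n\log(2/\delta)/2$ because $N\le n$ and $\log(2/\delta)>\log2>1/2$. This gives the second inequality of Proposition 2. □

## B Supplementary result: removing the correction

The correction $\sqrt N/2$ served only to ensure that $\mathbb P(Z\le M)>1/2$. This already holds when $\mathbb EZ\le M$ [Jogdeo and Samuels, 1968, Kaas and Buhrman, 1980]. We include a proof by reflecting a density, a standard approach to median bounds (compare Siegel [2001]).

**Lemma B1** (Binomial median)**.** *If $Z\sim\mathcal B(N,u)$ and $M$ is an integer with $Nu\le M\le N$, then $\mathbb P(Z\le M)>1/2$.*

*Proof of Lemma B1.* If $M=0$ or $M=N$, the probability is 1. Otherwise, by (1), it suffices to treat $u=M/N$. Put $q=1-u$.

By (1) again, $\mathbb P(Z\le M)$ and $\mathbb P(Z>M)$ are the integrals of $x^M(1-x)^{N-M-1}$ over $(u,1)$ and $(0,u)$, respectively, up to a common positive factor. The substitution $1-x=qe^{-s}$ turns these integrals into

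$$\int_0^\infty h(s)\,ds\quad\text{and}\quad\int_{\log q}^0h(s)\,ds,\qquad h(s)=(1-qe^{-s})^M(qe^{-s})^{N-M}.$$

For $0<s<-\log q$, expanding the logarithms and using $\sinh(js)>js$ gives

$$\log\frac{h(s)}{h(-s)}=2M\sum_{j\ge1}\frac{q^j\sinh(js)}{j}-2(N-M)s>2s\Big(\frac{Mq}{u}-(N-M)\Big)=0.$$

The first integral is therefore strictly larger than the second. □

*Proof of Proposition 3.* Fix the sample, and write $r=B_\delta(K,M)$ and $b=B_{\delta/2}(K,N)$. The value $F(K;M,r)$ equals $\delta$ if $K<M$ and 1 if $K=M$, so it is always at least $\delta$.

Suppose that $U(0)<r$. Then $M\ge1$ and $Nb<Mr$, so $b<r\le1$. The variable $Z\sim\mathcal B(N,b/r)$ has mean less than $M$. Combining (2), inequality (3) with $r$ in place of $\rho$, and Lemma B1, we obtain

$$\frac\delta2=F(K;N,b)\ \ge\ \mathbb P(Z\le M)\,F(K;M,r)>\frac\delta2,$$

a contradiction. Hence $B_\delta(K,M)\le U(0)$. The probability statement follows from Proposition 1 with $G$ replaced by $C$. □
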